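\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\begin{document}

\title{Spectrum Oligopoly with Additive Penalties: The Least Efficient Equilibrium and the Exact Price of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a market in which each primary, knowing only its own channel states, selects an independent set of a conflict graph and a price at each node of that set. The game can have many Nash equilibria (NEs). We bound the outcome of all of them, on every finite graph. We assume that the states of different primaries are independent, that each channel is sometimes unavailable everywhere, that penalties depend on the price minus a quality premium, and that the number of secondaries at a node is fixed or has a nondecreasing hazard rate. When the primaries are identical, we show that a symmetric NE has the least total surplus of any NE, in every instance. The same NE has the greatest total surplus of any symmetric strategy profile, so one concave program gives the exact value of the worst NE. When the primaries need not be identical and each node has $m$ secondaries, every NE attains at least the fraction $1-m^me^{-m}/m!$ of the optimal surplus. This improves the known bound $1-1/e$ for all $m\ge2$. The constant is exact, and cannot be raised even for the best NE. Finally, we bound the payoff of the primaries in every NE through a linear program.
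\end{abstract}

\section{Introduction}
\subsection{Motivation}
A license holder (primary) can lease its channel to unlicensed users (secondaries) at several locations at once, provided that these locations do not interfere. In a decentralized market, each primary chooses its locations and prices without seeing the channels of its competitors. Some locations then receive more offers than they can use while others receive too few, and a poor channel may outsell a good one. Whether such a market can replace a central allocator depends on the size of these losses.

Ghosh and Sarkar \cite{gs} model this market as a game. They compute symmetric Nash equilibria (NEs) on mean valid graphs and on node symmetric graphs, and they compare the resulting payoffs with the collusive optimum numerically. They also observe that spatial reuse creates asymmetric NEs, in which the primaries divide the region among themselves. Such NEs do not exist at a single location \cite{gs1}. They are set aside in \cite{gs} because they require coordination.

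This leaves two questions. Can an asymmetric NE be worse than the symmetric one? How much can any NE lose on an arbitrary conflict graph? Computing all NEs is not a practical route to either answer. Once the primaries select different locations, each node becomes an asymmetric auction, and these auctions are coupled through the graph.

\subsection{Our Contributions}
We answer both questions under three assumptions (Section~\ref{sec:model}). The primaries have independent states and are sometimes unavailable. Penalties are additive. Demand is fixed or has a nondecreasing hazard rate. The finite conflict graph, the number of channel states and the correlation of states across locations are arbitrary. An NE always exists in this setting (Theorem~\ref{thm:exist}). Our main measure is the \emph{total surplus} of primaries and secondaries.

\emph{Identical primaries}: We show that in every instance a symmetric NE has the least surplus among all NEs, and the greatest surplus among all symmetric profiles (Theorem~\ref{thm:main}). An NE in which two primaries have different offer distributions at some node has strictly more surplus. Thus the symmetric NE gives an exact guarantee for the whole game.

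\emph{Non-identical primaries}: We next allow each primary its own conflict graph and state distribution. With $m$ secondaries at each node, every NE attains at least the fraction
\begin{equation}\label{eq:rho}
\rho_m=1-\frac{m^me^{-m}}{m!}\ \ge\ 1-\frac{1}{\sqrt{2\pi m}}
\end{equation}
of the optimal surplus (Theorem~\ref{thm:poa}). For example, $\rho_{10}\approx0.875$ and $\rho_{100}\approx0.960$. We construct markets in which \emph{all} NEs come arbitrarily close to this bound (Theorem~\ref{thm:tight}). Without additive penalties, no constant bound holds (Example~\ref{ex:nonadd}).

\emph{Payoff of the primaries}: The efficiency plotted in \cite{gs} is the ratio of equilibrium payoff to collusive payoff. We bound this ratio in every NE through a linear program (Theorem~\ref{thm:payoff}). The bounds give its limit when the numbers of identical primaries and of secondaries grow in proportion, except at finitely many proportions.

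The main step is a comparison at one node (Lemma~\ref{lem:compare}). Any independent offers can be replaced by identically distributed offers that leave the average chance of a sale unchanged and give the secondaries no more surplus.

\subsection{Related Literature}
Price competition with spatial reuse and uncertain availability was studied by Kasbekar and Sarkar \cite{ks}, and with several channel qualities in \cite{gs}. The single location game, including its limiting payoff in large markets, is solved in \cite{gs1}.

With additive penalties, the game is a family of simultaneous pay-as-bid auctions. Smoothness arguments \cite{st,dk} give the fraction $1-1/e$ for such auctions. This is tight for simultaneous first-price auctions with one copy of each item \cite{ckst}, whereas the exact fraction for a single item is $1-1/e^2$ \cite{jl}. Efficiency in large markets is studied in \cite{sw,filrs}, and Hartline, Shah and vonAllmen \cite{hsv} give a robust analysis of multi-unit first-price auctions with large supply. We claim no priority for the qualitative fact that large markets are nearly efficient. Our contributions are the worst NE of each instance with identical primaries, and the exact constant for each $m$ under spatial reuse. The constant $\rho_m$ itself is known as a correlation gap \cite{yan}.

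Chawla and Hartline \cite{ch} rule out asymmetric equilibria in a class of symmetric single auctions. In our game such equilibria exist, and we rank them against the symmetric ones. The principle that symmetric entry into auctions is optimal among uncoordinated entry rules goes back to \cite{ls,agv}. The new part of Theorem~\ref{thm:main} is that the same value bounds every asymmetric NE from below.

We use some known techniques. Deviations built from the distribution of competing bids appear in \cite{ffgl}. Hoeffding \cite{ho} compares a sum of Bernoulli variables with the binomial variable of the same mean. We match the chance of a sale instead, using sign changes of a log-concave likelihood ratio as in \cite{wh}. Our existence proof follows the usual method of showing that ties vanish in a limit \cite{js}. The equality of payoffs used for Theorem~\ref{thm:tight} is familiar from pricing with uncertain availability \cite{mc}.

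\section{System Model}\label{sec:model}
\subsection{Channel States and Conflict Graphs}
There are $l\ge2$ primaries and a finite set $V$ of nodes. Primary $i$ owns one channel and has a conflict graph $G_i$ on $V$. It privately observes its channel state vector $J_i\in\{0,\ldots,n\}^V$, where state $0$ means that the channel is unavailable. The primaries are \emph{identical} if they have the same graph and the same state distribution.

\begin{assum}\label{a1}
The vectors $J_1,\ldots,J_l$ are independent, and each equals $(0,\ldots,0)$ with positive probability.
\end{assum}

\subsection{Penalty Functions and Demand}
A channel in state $j\ge1$ with price $p$ has penalty $g_j(p)$. We write $f_j$ for the inverse of $g_j$. Secondaries prefer lower penalties and reject penalties above $v$. A sale costs the primary $c$.

\begin{assum}[Additive penalties]\label{a2}
$g_j(p)=\zeta(p-r_j)$, where $\zeta$ is continuous and strictly increasing and $r_1<\cdots<r_n$.
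\end{assum}

This is one of the penalty classes of \cite{gs}, and it is no restriction when $n=1$. We call $\theta_j=f_j(v)-c$ the \emph{value} of a channel in state $j$, and we suppose that $\theta_1>0$. Prices lie in $[c,f_j(v)]$. We describe a price $p$ by its \emph{discount} $b=f_j(v)-p\in[0,\theta_j]$. The penalty is then $\zeta(\zeta^{-1}(v)-b)$, so secondaries rank offers by discount alone. A sale gives the primary the \emph{margin} $\theta_j-b$ and gives the secondary the surplus $b$.

Node $a$ has $Z_a\ge1$ secondaries, with $\Pr(Z_a<l)>0$. The demands are independent of the states, and the primaries know only their distributions. The $Z_a$ offers with the largest discounts are sold, or all offers if there are fewer. Ties are broken uniformly at random.

\begin{assum}\label{a3}
At each node the hazard rate $\Pr(Z_a=k)/\Pr(Z_a\ge k)$ is nondecreasing in $k$ wherever it is defined.
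\end{assum}

The basic case $Z_a=m<l$ satisfies this assumption. So does every log-concave distribution on the positive integers. Assumptions~\ref{a1}--\ref{a3} hold throughout unless we say otherwise.

\subsection{Strategy, Payoff and Surplus}
For each state vector, a strategy selects a random independent set of available nodes and a random discount at each node of that set. Different primaries randomize independently. A profile $S$ is an NE if no primary can raise its expected payoff by changing its strategy. It is \emph{symmetric} if all strategies coincide.

\begin{defn}
A \emph{selection rule} $\sigma$ gives, for each state vector, a distribution on independent sets of available nodes. The random variable $\Theta_a^\sigma$ is the value of the channel at $a$ if $a$ is selected, and is $0$ otherwise.
\end{defn}

Let $U_i$ be the expected payoff of primary $i$, and let $C_a$ be the expected surplus of the secondaries at $a$. Put
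\[
R=\sum_iU_i,\qquad C=\sum_aC_a,\qquad T=R+C.
\]
The total surplus $T=T(S)$ is the expected total value of the channels sold.

Let $R_{OPT}$ be the largest expected total value that a planner can sell. The planner sees all states, selects the independent sets before demand is realized, and sells the best channels at each node. This is also the supremum of the payoff of colluding primaries, since they can make their discounts arbitrarily small. Clearly $T\le R_{OPT}$.

\section{Best Responses, Existence, and a Comparison Result}
\subsection{Best Responses and Existence}
Fix a profile and $b\ge0$. Let $x_{i,a}(b)$ be the probability that primary $i$ offers a discount strictly above $b$ at node $a$. Let $N_a(b)$ count the primaries that do so, and let $N_{-i,a}(b)$ count those other than $i$. Exactly $\min(N_a(b),Z_a)$ of the channels sold have a discount above $b$. Hence
\begin{equation}\label{eq:C}
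C_a=\int_0^\infty\E\min(N_a(b),Z_a)\,db.
\end{equation}
Define
\[
w_{i,a}(b)=\Pr(N_{-i,a}(b)<Z_a),\qquad
u_{i,a}(\theta)=\max_{0\le b\le\theta}(\theta-b)\,w_{i,a}(b).
\]
The function $w_{i,a}$ is nondecreasing and right-continuous, so the maximizers form a nonempty compact set. We call them the \emph{best discounts} for $\theta$. By Assumption~\ref{a1}, $u_{i,a}(\theta)>0$ whenever $\theta>0$.

\begin{lem}\label{lem:br}
The supremum of the payoffs available to primary $i$ is
\[
\Phi_i=\max_\sigma\sum_a\E\,u_{i,a}(\Theta^\sigma_a).
\]
In an NE, $U_i=\Phi_i$ and the following hold almost surely. Primary $i$ selects a set that maximizes the sum of the $u_{i,a}$. Each of its offers uses a best discount $b$ for its value, and is sold with probability exactly $w_{i,a}(b)$.
\end{lem}
\begin{proof}
An offer with discount $b$ is sold with probability at most $w_{i,a}(b)$. An offer with any larger discount is sold with probability at least $w_{i,a}(b)$. Best discounts are below $\theta$, so $u_{i,a}(\theta)$ is the supremum of the payoff at $a$. Payoffs add across nodes, which gives $\Phi_i$. In an NE this supremum is attained, so each of the upper bounds is attained almost surely.
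\end{proof}

\begin{thm}\label{thm:exist}
An NE exists. If the primaries are identical, a symmetric NE exists.
\end{thm}
We prove this theorem in Appendix~\ref{app:exist}.

\subsection{Comparison with a Symmetric Market}
We fix a node and drop its index. For an integer $L\ge l$ and $0\le y\le L$, let
\[
W_L(y)=\Pr(\Bin(L-1,y/L)<Z),\qquad \Psi_L(y)=\E\min(\Bin(L,y/L),Z).
\]
Here $y$ is the expected number of offers, and $\Psi_L(y)$ is the expected number of sales. We define $W_\infty$ and $\Psi_\infty$ by using $\Poi(y)$ in place of both binomial variables. Each $W_L$ is continuous and strictly decreasing, with $W_L(0)=1$. Differentiation gives
\begin{equation}\label{eq:Psi}
\Psi_L(y)=\int_0^yW_L(s)\,ds.
\end{equation}
Thus $\Psi_L$ is increasing and concave. Also, $W_L\to W_\infty$ and $\Psi_L\to\Psi_\infty$ pointwise.

\begin{lem}\label{lem:compare}
Let $X_1,\ldots,X_l$ be independent Bernoulli variables, independent of $Z$, with means $x_i<1$. Let $N=\sum_iX_i$.
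\begin{enumerate}
\item[(a)] There is a unique $y\in[0,l)$ with $W_l(y)=\frac1l\sum_i\Pr(N-X_i<Z)$. It satisfies $\E\min(N,Z)\ge\Psi_l(y)$, with equality only if $x_i=y/l$ for all $i$.
\item[(b)] There is a unique $y\in[0,\infty)$ with $W_\infty(y)=\Pr(N<Z)$. It satisfies $\E\min(N,Z)\ge\Psi_\infty(y)$.
\end{enumerate}
\end{lem}

The next lemma describes the deviation that we use. A primary whose value has rank $s$ among the intended offers quotes the discount that has rank $s$ in the comparison market.

\begin{lem}\label{lem:dev}
Let $L\in\{l,\infty\}$. Let $y,\lambda:[0,\infty)\to[0,L]$ be nonincreasing and right-continuous. Suppose that $y$ tends to $0$, and that $\lambda$ is bounded and eventually $0$. Put
\[
\theta(s)=\inf\{\tau\ge0:\lambda(\tau)\le s\},\qquad
\beta(s)=\inf\{b\ge0:y(b)\le s\}.
\]
If $u\ge0$ is nondecreasing and $u(\theta)\ge(\theta-b)W_L(y(b))$ for all $\theta,b\ge0$, then
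\[
\int_0^{\lambda(0)}u(\theta(s))\,ds+\int_0^\infty\Psi_L(y(b))\,db\ \ge\ \int_0^\infty\Psi_L(\lambda(\tau))\,d\tau.
\]
\end{lem}

\subsubsection{Proof of Lemma~\ref{lem:compare}}
\emph{Part (a)}: Since $\Pr(N=0)>0$, the average in (a) lies in $(\Pr(Z\ge l),1]=(W_l(l),W_l(0)]$. This defines $y$. The claim is immediate if $y=0$, so let $y>0$ and $Y\sim\Bin(l,y/l)$. If $N$ and $Y$ have the same law, then equality holds, and factoring their generating functions gives $x_i=y/l$ for all $i$. Suppose that the laws differ. We prove strict inequality in three steps.

\emph{Step 1: the tails cross at most once.} Let
\[
D_k=\Pr(N>k)-\Pr(Y>k),\qquad 0\le k\le l-1.
\]
The probability $\Pr(N=k)$ is proportional to the elementary symmetric polynomial $e_k$ of the numbers $x_i/(1-x_i)$. Newton's inequalities \cite{hlp} state that $e_k/\binom lk$ is log-concave in $k$. Hence $\ell_k=\Pr(N=k)/\Pr(Y=k)$ is log-concave, and its support is an interval. Its maximum exceeds $1$. Therefore $\{k:\ell_k\ge1\}$ is an interval $[k_1,k_2]$, and $\ell_k>1$ for $k_1<k<k_2$.

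It follows that $D_k>0$ for $k<k_1$, that $D_k<0$ for $k\ge k_2$, and that $D_k$ is strictly decreasing on $k_1\le k<k_2$. Thus every positive $D_k$ precedes every negative one, and at most one $D_k$ is zero.

\emph{Step 2: two sequences of weights.} Write $\kappa_k=\Pr(Z=k)$, and put
\[
s_k=\Pr(Z>k),\qquad d_k=(l-1-k)\kappa_{k+1}+k\kappa_k.
\]
Given $N=k$, the average over $i$ of the probability that $N-X_i<Z$ is $s_k+k\kappa_k/l$. This expression falls by $d_k/l$ when $k$ increases by one. By the choice of $y$, it has the same expectation under $N$ and under $Y$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{k=0}^{l-1}D_kd_k=0,\qquad
\E\min(N,Z)-\Psi_l(y)=\sum_{k=0}^{l-1}D_ks_k.
\end{equation}
We claim that, for $0\le j<k\le l-1$,
\begin{equation}\label{eq:cross}
s_jd_k\ge s_kd_j,\quad\text{with strict inequality if } d_j,d_k>0.
\end{equation}
If $s_k=0$, the inequality is clear. In this case $d_k>0$ implies $\kappa_k>0$, hence $s_j>0$, and the inequality is strict.

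For indices with $s_k>0$, put $h_{k+1}=\kappa_{k+1}/s_k$ and $o_k=\kappa_k/s_k$. Then $o_0=0$, and $o_k=h_k/(1-h_k)$ for $k\ge1$. Both sequences are nondecreasing by Assumption~\ref{a3}. We have $d_k/s_k=(l-1-k)h_{k+1}+ko_k$, so
\[
\frac{d_k}{s_k}-\frac{d_{k-1}}{s_{k-1}}
=(l-1-k)(h_{k+1}-h_k)+(k-1)(o_k-o_{k-1})+(o_k-h_k)\ge0.
\]
If $d_{k-1}>0$, then $h_k>0$ and the last term is positive. This proves (\ref{eq:cross}).

\emph{Step 3: conclusion.} Some $k\in\{1,\ldots,l-1\}$ has $\kappa_k>0$, and then both $d_{k-1}$ and $d_k$ are positive. By Step 1, not all products $D_kd_k$ vanish. Hence (\ref{eq:parts}) gives
\[
A:=\sum_{j:D_j>0}D_jd_j=\sum_{k:D_k<0}|D_k|d_k>0.
\]
Consequently,
\[
A\sum_kD_ks_k=\sum_{j:D_j>0}\ \sum_{k:D_k<0}D_j|D_k|\,(s_jd_k-s_kd_j).
\]
Every pair in this sum has $j<k$, and some pair has $d_j,d_k>0$. The sum is positive by (\ref{eq:cross}), which proves (a).

\emph{Part (b)}: The number $y$ exists because $\Pr(N<Z)>0$ and $W_\infty$ decreases from $1$ to $0$. The case $y=0$ is immediate, so fix $0\le y'<y$. Add $L-l$ variables that are identically zero, and apply (a) to these $L$ variables to obtain $y_L$. As $L\to\infty$,
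\[
W_L(y_L)\to\Pr(N<Z)<W_\infty(y')=\lim_L W_L(y').
\]
Thus $y_L>y'$ for large $L$, and $\E\min(N,Z)\ge\Psi_L(y')$. Let $L\to\infty$ and then $y'\uparrow y$. \qed

\subsubsection{Proof of Lemma~\ref{lem:dev}}
Right-continuity gives $y(\beta(s))\le s$ for $s>0$. If $\beta(s)\le\theta(s)$, then
\begin{equation}\label{eq:point}
u(\theta(s))\ge(\theta(s)-\beta(s))\,W_L(y(\beta(s)))\ge(\theta(s)-\beta(s))\,W_L(s).
\end{equation}
The inequality between the outer terms also holds if $\beta(s)>\theta(s)$, because $u\ge0$. We integrate it over $0<s<\lambda(0)$. Now $\theta(s)>\tau$ if and only if $s<\lambda(\tau)$, and $\beta(s)>b$ if and only if $s<y(b)$. By Fubini's theorem and (\ref{eq:Psi}),
\[
\int_0^{\lambda(0)}\theta(s)W_L(s)\,ds=\int_0^\infty\Psi_L(\lambda(\tau))\,d\tau,\qquad
\int_0^{\lambda(0)}\beta(s)W_L(s)\,ds\le\int_0^\infty\Psi_L(y(b))\,db.
\]
The lemma follows. \qed

\section{Identical Primaries}
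\subsection{The Least Efficient NE}
We write $W_{L,a}$ and $\Psi_{L,a}$ for the functions of node $a$. For a selection rule $\sigma$, let
\begin{equation}\label{eq:F}
F(\sigma)=\sum_a\int_0^\infty\Psi_{l,a}\big(l\Pr(\Theta_a^\sigma>\tau)\big)\,d\tau,
\qquad T^*=\max_\sigma F(\sigma).
\end{equation}
The integrand is constant between consecutive values $\theta_j$, so each integral is a sum of $n$ terms. The probabilities are linear in $\sigma$. Thus $T^*$ is the maximum of a concave function over a polytope, and prices do not appear in it.

\begin{defn}
A profile is \emph{locally symmetric} if, at every node, all primaries make an offer with the same probability and with the same joint distribution of value and discount.
\end{defn}

Every symmetric profile is locally symmetric.

\begin{thm}\label{thm:main}
Suppose that the primaries are identical and that Assumptions~\ref{a1}--\ref{a3} hold.
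\begin{enumerate}
\item[(i)] Every locally symmetric profile has $T\le T^*$.
\item[(ii)] Every NE has $T\ge T^*$.
\item[(iii)] An NE has $T=T^*$ if and only if it is locally symmetric.
\end{enumerate}
In particular,
\[
\min_{S\text{ an NE}}T(S)\ =\ T^*\ =\ \max_{S\text{ symmetric}}T(S),
\]
and every symmetric NE attains both extremes.
\end{thm}

Thus a division of the region that is sustained in equilibrium never reduces total surplus below that of the symmetric NE. On the other hand, no common strategy that a regulator might prescribe improves on the symmetric NE. If the graph has no edges, then $T^*=R_{OPT}$, and (iii) shows that every NE is locally symmetric. This agrees with the single location result of \cite{gs1}.

\subsection{Proof of Theorem~\ref{thm:main}}
For (ii), we let each primary in turn deviate to a maximizer of $F$. Lemma~\ref{lem:dev} bounds the sum of the resulting payoffs, and Lemma~\ref{lem:compare} shows that the surplus of the secondaries covers the shortfall from $T^*$.

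\emph{Part (i)}: Let $\sigma$ be the selection rule of primary $1$. The number of offers at $a$ with value above $\tau$ is binomial with parameters $l$ and $\Pr(\Theta_a^\sigma>\tau)$. At most $Z_a$ of them are sold. Integrating over $\tau$ and summing over $a$ gives $T\le F(\sigma)\le T^*$.

\emph{Part (ii)}: Fix an NE and a maximizer $\sigma$ of $F$. Define
\[
\lambda_a(\tau)=l\Pr(\Theta^\sigma_a>\tau),\qquad
\bar u_a=\frac1l\sum_iu_{i,a},\qquad
y_a(b)=W_{l,a}^{-1}\Big(\frac1l\sum_iw_{i,a}(b)\Big).
\]
The function $y_a$ is nonincreasing and right-continuous, and it vanishes for $b\ge\theta_n$. By the definition of $u_{i,a}$,
\[
\bar u_a(\theta)\ge(\theta-b)W_{l,a}(y_a(b))\quad\text{for all }\theta,b\ge0.
\]
Let $\theta_a(s)$ and $\beta_a(s)$ be as in Lemma~\ref{lem:dev}. If $s$ is uniform on $[0,l]$, then $\theta_a(s)$ has the law of $\Theta_a^\sigma$. Hence Lemma~\ref{lem:br} gives
\begin{equation}\label{eq:Rlow}
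R\ge\sum_i\sum_a\E\,u_{i,a}(\Theta_a^\sigma)=\sum_a\int_0^{\lambda_a(0)}\bar u_a(\theta_a(s))\,ds.
\end{equation}
For each $b$, the count $N_a(b)$ is a sum of independent Bernoulli variables with means $x_{i,a}(b)<1$. By (\ref{eq:C}) and Lemma~\ref{lem:compare}(a),
\begin{equation}\label{eq:Clow}
C_a\ge\int_0^\infty\Psi_{l,a}(y_a(b))\,db.
\end{equation}
Adding these bounds and applying Lemma~\ref{lem:dev} at each node gives $T\ge F(\sigma)=T^*$.

\emph{Part (iii)}: A locally symmetric NE has $T=T^*$ by (i) and (ii). Conversely, suppose that an NE has $T=T^*$. Then every inequality in the proof of (ii) is an equality.

Equality in (\ref{eq:Clow}) gives $x_{i,a}(b)=y_a(b)/l$ for all $i$ and almost all $b$. By right-continuity this holds for all $b\ge0$. Hence $w_{i,a}=W_{l,a}\circ y_a$ and $u_{i,a}=\bar u_a$ for every $i$.

Fix $a$. For almost every $s\in(0,\lambda_a(0))$, the outer terms of (\ref{eq:point}) are equal and positive. For such $s$, the discount $\beta_a(s)$ is best for $\theta_a(s)$, and $y_a(\beta_a(s))=s$. In particular, $\beta_a$ is injective on these $s$.

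Two different values share at most one best discount. Indeed, if $b<b'$ are both best for $\theta$, then
\[
(\theta-b)w_{i,a}(b)=(\theta-b')w_{i,a}(b')>0.
\]
This forces $w_{i,a}(b)<w_{i,a}(b')$, so the equation determines $\theta$. There are finitely many values. We may therefore choose a set $A_a\subset(0,\lambda_a(0))$ of full measure on which $\beta_a(s)$ is positive and is best for $\theta_a(s)$ and for no other value.

Since $x_{i,a}=y_a/l$, we can couple the offer of primary $i$ at $a$ with a variable $s$, uniform on $[0,l]$, so that its discount is $\beta_a(s)$ whenever either of the two is positive. On the event $s\in A_a$, Lemma~\ref{lem:br} shows that the offer has value $\theta_a(s)$ and earns $\bar u_a(\theta_a(s))$ in expectation. Summed over nodes, these offers earn $\sum_a\E\,\bar u_a(\Theta_a^\sigma)$. By equality in (\ref{eq:Rlow}), this is all of $U_i$. Every offer earns a positive amount, so almost surely there are no other offers. This description of the offers does not depend on $i$, so the NE is locally symmetric.

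The final assertion follows from (i), (ii) and Theorem~\ref{thm:exist}. \qed

\section{Non-identical Primaries}
\subsection{A Guarantee for Every Instance}
We now allow different graphs and different state distributions. Given selection rules $\sigma_1,\ldots,\sigma_l$, let
\begin{equation}\label{eq:lambda}
\lambda_a(\tau)=\sum_i\Pr(\Theta_a^{\sigma_i}>\tau).
\end{equation}
This is the expected number of offers at $a$ with value above $\tau$.

\begin{thm}\label{thm:poisson}
Under Assumptions~\ref{a1}--\ref{a3}, every NE satisfies
\[
tR+C\ \ge\ \sum_a\int_0^\infty\Psi_{\infty,a}\big(t\lambda_a(\tau)\big)\,d\tau
\]
for all selection rules $\sigma_1,\ldots,\sigma_l$ and all $t\ge0$.
\end{thm}

For $t=1$, the right side is the surplus obtained when offers arrive in Poisson numbers with the chosen means, and the best offers are sold. We use other values of $t$ in Section~\ref{sec:payoff}.

\begin{proof}
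Let $u_a=\min_iu_{i,a}$, and define $y_a(b)$ by $W_{\infty,a}(y_a(b))=\Pr(N_a(b)<Z_a)$. Since $N_{-i,a}(b)\le N_a(b)$, we have $u_a(\theta)\ge(\theta-b)W_{\infty,a}(y_a(b))$. Let $\theta_a(s)$ be the function that Lemma~\ref{lem:dev} associates with $t\lambda_a$. By Lemma~\ref{lem:br},
\[
tR\ge t\sum_i\sum_a\E\,u_a(\Theta_a^{\sigma_i})=\sum_a\int_0^{t\lambda_a(0)}u_a(\theta_a(s))\,ds.
\]
By (\ref{eq:C}) and Lemma~\ref{lem:compare}(b), $C_a\ge\int_0^\infty\Psi_{\infty,a}(y_a(b))\,db$. Add these bounds and apply Lemma~\ref{lem:dev} with $L=\infty$.
\end{proof}

\subsection{The Exact Worst Case}
The constant in (\ref{eq:rho}) equals $\E\min(\Poi(m),m)/m$. Its binomial counterpart is
\[
\rho_{l,m}=\frac{\E\min(\Bin(l,m/l),m)}{m}
=1-\binom lm\Big(\frac ml\Big)^m\Big(1-\frac ml\Big)^{l-m+1}.
\]
It tends to $\rho_m$ as $l\to\infty$. For general demands we put $\rho=\min_a\E[\rho_{Z_a}]$. Thus $\rho=\rho_m$ when every node has $m$ secondaries.

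\begin{thm}\label{thm:poa}
Under Assumptions~\ref{a1}--\ref{a3}, every NE has $T\ge\rho\,R_{OPT}$. If the primaries are identical and every node has $m$ secondaries, every NE has $T\ge\rho_{l,m}R_{OPT}$.
\end{thm}

\begin{thm}\label{thm:tight}
Let $l=dm$ for an integer $d\ge2$, and let $\epsilon>0$. There is a market with $l$ identical primaries, $n=1$, and $m$ secondaries at each node, in which every NE has $T\le(\rho_{l,m}+\epsilon)R_{OPT}$.
\end{thm}

We prove Theorem~\ref{thm:poa} at the end of this subsection and Theorem~\ref{thm:tight} in Appendix~\ref{app:tight}. Letting $d\to\infty$ shows that $\rho_m$ is the exact infimum of $T/R_{OPT}$ over markets with $m$ secondaries per node. This is so whether we take the worst NE of each market (the price of anarchy) or the best one (the price of stability).

The next example shows that the gap between two NEs of one market can approach the largest size that Theorem~\ref{thm:poa} allows.

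\begin{example}
Take the complete graph on $d=l/m$ nodes and $n=1$, with $\theta_1=1$. Each channel is available at all nodes with probability $q<1$, and at none otherwise. Assigning $m$ primaries to each node, with zero discounts, is an NE with $T=lq=R_{OPT}$. By concavity, $F$ is maximized by selecting a node uniformly. Hence a symmetric NE has $T=d\,\E\min(\Bin(l,q/d),m)$. The ratio of the two tends to $\rho_{l,m}$ as $q\to1$.
\end{example}

Additivity cannot be replaced by the weaker condition of \cite{gs}, which requires $(f_i-c)/(f_j-c)$ to be strictly increasing for $i<j$ where $f_i>c$.

\begin{example}\label{ex:nonadd}
Let $l=4$, $m=1$, $v=1$ and $K=\delta^{-2}$, where $\delta>0$ is small. Let
\[
f_1(x)=c+x,\qquad f_2(x)=c+x+\tfrac12+K\max(x,0).
\]
These functions satisfy the condition of \cite{gs}. On two adjacent nodes, let the state vector be $(0,0)$, $(2,1)$ or $(1,0)$, with probabilities $\delta$, $\delta$ and $1-2\delta$. Suppose that $(1,0)$ is offered at the first node and $(2,1)$ at the second, with the single location NE penalties of \cite{gs1}. These offers earn $(2\delta)^3$ and $(1-\delta)^3$, respectively.

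At the first node, any penalty multiplied by its probability of sale is at most $8\delta^3$. A state $2$ offer there would thus earn at most $8\delta^3(K+1)+1/2$, which is less than $(1-\delta)^3$ for small $\delta$. So the profile is an NE. The total value sold is at most $2$, whereas $R_{OPT}\ge\delta\theta_2>1/\delta$.
\end{example}

The guarantee also holds for auctions in which bidders are not confined to independent sets. Recall that a valuation is \emph{XOS} if it is a maximum of finitely many nonnegative additive functions.

\begin{cor}\label{cor:xos}
Consider simultaneous pay-as-bid auctions with $m$ copies of each item, in which a bidder bids for at most one copy of each item. If the valuations are XOS and are drawn independently from distributions with finite support, then every Bayes--Nash equilibrium attains at least the fraction $\rho_m$ of the optimal expected welfare.
\end{cor}

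\subsubsection{Proof of Theorem~\ref{thm:poa}}
With $\lambda_a$ as in (\ref{eq:lambda}), define
\begin{equation}\label{eq:Q}
Q(t)=\max_{\sigma_1,\ldots,\sigma_l}\ \sum_a\int_0^\infty\E\min\big(t\lambda_a(\tau),Z_a\big)\,d\tau.
\end{equation}
This is the value of a linear program in which supply is multiplied by $t$ and replaced by its mean.

Take an optimal planner, and let $\sigma_i$ be the conditional distribution of the set assigned to primary $i$, given $J_i$. The number of the planner's offers at $a$ with value above $\tau$ has mean $\lambda_a(\tau)$ and is independent of $Z_a$. Jensen's inequality gives
\begin{equation}\label{eq:optQ}
R_{OPT}\le Q(1).
\end{equation}

The function $y\mapsto\E\min(\Poi(y),k)$ is concave and increasing. It is $0$ at $0$ and $k\rho_k$ at $k$. Hence it is at least $\rho_k\min(y,k)$. Also, $\rho_k$ increases with $k$, because $(1-\rho_{k+1})/(1-\rho_k)=(1+1/k)^k/e<1$. Two nondecreasing functions of $Z_a$ have nonnegative covariance, so
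\[
\Psi_{\infty,a}(y)\ge\E[\rho_{Z_a}\min(y,Z_a)]\ge\rho\,\E\min(y,Z_a).
\]
Theorem~\ref{thm:poisson} now gives
\begin{equation}\label{eq:all-t}
tR+C\ge\rho\,Q(t)\qquad\text{for all }t\ge0.
\end{equation}
The first assertion follows from $t=1$ and (\ref{eq:optQ}).

For the second, the same concavity argument gives $\Psi_{l,a}(y)\ge\rho_{l,m}\min(y,m)$. Let $\sigma$ be the average of rules that attain $Q(1)$. Then $l\Pr(\Theta_a^\sigma>\tau)=\lambda_a(\tau)$, so $F(\sigma)\ge\rho_{l,m}Q(1)$. Apply Theorem~\ref{thm:main} and (\ref{eq:optQ}). \qed

\subsubsection{Proof of Corollary~\ref{cor:xos}}
Read discounts as bids, $C$ as revenue and $T$ as welfare. Let a selection rule choose a set of items and one of the additive functions of the valuation. Let $\Theta_a^\sigma$ be the coefficient of item $a$ if it is selected, and $0$ otherwise. The valuation dominates the chosen additive function, so the bids used in Lemma~\ref{lem:br} give $U_i\ge\Phi_i$. Formula (\ref{eq:C}) is unchanged. The optimal allocation, together with the additive functions that attain its value, gives (\ref{eq:optQ}).

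The proof of Lemma~\ref{lem:compare}(b) adds zero variables, so it does not need $l>m$. Its conclusion extends by continuity to means $x_i=1$. If $\Pr(N<m)=0$, we take $y=\infty$, with $W_\infty(\infty)=0$ and $\Psi_\infty(\infty)=m$. Lemma~\ref{lem:dev} allows this value. The proofs of Theorem~\ref{thm:poisson} and (\ref{eq:all-t}) use nothing else about the game. \qed

\section{Payoff of the Primaries}\label{sec:payoff}
We turn to the ratio $\eta=R/R_{OPT}$, which is evaluated numerically in \cite{gs}. We suppose that $R_{OPT}>0$. Competition can transfer almost all surplus to the secondaries, so $\eta$ has no positive lower bound. It is governed by the marginal value of supply in (\ref{eq:Q}).

\begin{thm}\label{thm:payoff}
Under Assumptions~\ref{a1}--\ref{a3}, every NE and every $\epsilon\in(0,1]$ satisfy
\[
\frac{\rho\,Q(1+\epsilon)-Q(1)}{\epsilon}\ \le\ R\ \le\ \frac{Q(1)-\rho\,Q(1-\epsilon)}{\epsilon}.
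\]
If $Q$ is affine on $[1-\epsilon,1+\epsilon]$, then
\[
\Big|\eta-\frac{Q'(1)}{Q(1)}\Big|\le(1-\rho)\Big(1+\frac1\epsilon\Big).
\]
\end{thm}
\begin{proof}
Subtract $R+C\le Q(1)$ from (\ref{eq:all-t}), first with $t=1+\epsilon$ and then with $t=1-\epsilon$. This gives the first assertion.

For the second, let $\xi=Q'(1)/Q(1)$. We have $0\le\xi\le1$, because $Q(t)$ is nondecreasing and $Q(t)/t$ is nonincreasing. The first assertion becomes $|R/Q(1)-\rho\xi|\le(1-\rho)/\epsilon$. Moreover, $\rho Q(1)\le T\le R_{OPT}\le Q(1)$. Hence both $\eta-R/Q(1)$ and $\xi-\rho\xi$ lie in $[0,1-\rho]$, and the bound follows.
\end{proof}

Now fix a graph, a state distribution and the values $\theta_j$. Take $l$ identical primaries and $m$ secondaries per node. Then $Q(t)=mQ_0(tl/m)$, where $Q_0(z)$ is the value of a fixed linear program whose right side is affine in $z$. Its selection variables are $z\sigma$. Thus $Q_0$ is piecewise linear, with finitely many breakpoints. If $l/m=z$ is fixed and is not a breakpoint, Theorem~\ref{thm:payoff} and (\ref{eq:rho}) give
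\begin{equation}\label{eq:limit}
\eta=\frac{zQ_0'(z)}{Q_0(z)}+O(m^{-1/2})
\end{equation}
uniformly over all NEs, symmetric or not.

\begin{example}
Consider a mean valid graph \cite{ks}. Its nodes are partitioned into independent sets $I_1,\ldots,I_d$ of sizes $M_1\ge\cdots\ge M_d$, and every independent set $I$ satisfies $\sum_r|I\cap I_r|/M_r\le1$. Let $n=1$, and let each channel be available everywhere with probability $q$ and nowhere otherwise. Put $s=lq/m$.

In (\ref{eq:Q}), the numbers $z_r=t\sum_{a\in I_r}\lambda_a(0)/(mM_r)$ sum to at most $ts$. The nodes of $I_r$ contribute at most $m\theta_1M_r\min(z_r,1)$. Rules that select only among $I_1,\ldots,I_d$ attain these bounds, so the optimum fills the sets in order. By (\ref{eq:limit}), if $s\in(k-1,k)$ is fixed and $k\le d$, then all NEs have
\[
\eta\ \to\ \frac{sM_k}{M_1+\cdots+M_{k-1}+(s-k+1)M_k}\qquad\text{as } m\to\infty.
\]
The limit is $1$ for $s<1$, and (\ref{eq:limit}) gives $0$ for $s>d$. On the linear graph with three nodes it is $s/(1+s)$ for $1<s<2$. In that range, more secondaries per primary \emph{lower} $\eta$. The increase of $\eta$ with $m$ in the experiments of \cite{gs} is therefore not a general property.
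\end{example}

\section{Conclusions and Future Work}
We have bounded all NEs of the spectrum oligopoly on arbitrary finite conflict graphs, under Assumptions~\ref{a1}--\ref{a3}. For identical primaries, a symmetric NE is the NE with the least total surplus. For arbitrary primaries and $m$ secondaries per node, the exact worst-case fraction of the optimal surplus is $1-m^me^{-m}/m!$. The same inequalities bound the payoff of the primaries.

We do not know whether Theorem~\ref{thm:main} holds without the hazard rate condition. It also remains open to find the exact constant when a primary owns several channels. Its offers at a node are then correlated, and Lemma~\ref{lem:compare} does not apply.

\appendices
\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}
We regard a strategy as a joint distribution of the state vector, the selected set and the discounts. These range over a finite union of compact boxes.

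Restrict discounts to multiples of $1/K$. The resulting finite game has an NE $S^K$, which can be chosen symmetric when the primaries are identical \cite{nash}. Along a subsequence, all strategies converge weakly to those of a profile $S$, which is symmetric if the $S^K$ are. Below, $w_{i,a}$, $u_{i,a}$ and $\Phi_i$ refer to $S$.

First we show that
\begin{equation}\label{eq:liminf}
\liminf_KU_i(S^K)\ge\Phi_i.
\end{equation}
Let $b<\theta$ be a best discount for $\theta$, and let $\epsilon>0$ be small. For large $K$ there is a permitted discount in $[b+\epsilon,b+2\epsilon]$. It leads to a sale whenever fewer than $Z_a$ competitors offer at least $b+\epsilon$. For each value of $Z_a$ this event is open. By weak convergence, the lower limit of its probability is at least $w_{i,a}(b)$. Use such discounts with a selection rule that attains $\Phi_i$, and let $\epsilon\to0$. This proves (\ref{eq:liminf}).

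Call an offer at $a$ \emph{eligible} if fewer than $Z_a$ offers there have a strictly larger discount. Every offer that is sold is eligible. Let $H'$ be the sum of the margins of all eligible offers. Let $H$ be the same sum, keeping only the $Z_a$ largest eligible margins at each node. Eligibility is a closed condition, and margins are continuous and nonnegative. Hence $H$ is bounded and upper semicontinuous for each demand vector. The total payoff is at most $H$. Therefore
\[
\sum_i\Phi_i\le\limsup_K\E_{S^K}H\le\E_SH\le\E_SH'\le\sum_i\Phi_i.
\]
The last inequality holds because an offer with value $\theta$ and discount $b$ contributes $(\theta-b)w_{i,a}(b)\le u_{i,a}(\theta)$ to $\E_SH'$.

All these inequalities are thus equalities. By the last one, the eligible offers of each primary $i$ have expected total margin $\Phi_i$, and almost every offer has a positive margin. Since $\E_SH=\E_SH'$, almost surely there are at most $Z_a$ eligible offers at each node. All eligible offers are then sold. Hence $U_i(S)=\Phi_i$ for all $i$, and $S$ is an NE by Lemma~\ref{lem:br}. \qed

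\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
We give each primary a slight private preference for one part of the region, and show that it follows this preference in every NE.

Let $\theta_1=1$. The graph is complete $d$-partite. Each part has $K$ \emph{ordinary} nodes and one \emph{extra} node. With probability $1-q>0$, a channel is unavailable everywhere. Otherwise it is available at all ordinary nodes and at the extra node of one uniformly chosen part, which we call the \emph{favorite} part of the primary. Fix any NE, and put $w^*=\Pr(\Bin(l-1,q/d)<m)$.

\emph{Step 1: $u_{i,a}(1)$ does not depend on $i$.} Fix a node and two primaries $i$ and $j$. Let $N'(b)$ count the other primaries with a discount above $b$. Then
\[
w_{i,a}(b)-w_{j,a}(b)=(x_{i,a}(b)-x_{j,a}(b))\Pr(N'(b)=m-1).
\]
Let $b$ be the largest best discount of $i$. By Lemma~\ref{lem:br}, $x_{i,a}(b)=0$. Hence $w_{j,a}(b)\ge w_{i,a}(b)$, and $u_{j,a}(1)\ge u_{i,a}(1)$. Exchanging $i$ and $j$ gives equality. We denote the common value by $u_a>0$.

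\emph{Step 2: bounds on $u_a$.} If every primary offers at $a$ with probability at most $q/d$, then $u_a\ge w_{i,a}(0)\ge w^*$.

Suppose instead that every primary offers at $a$ with probability at least $q/d$. We show that $u_a\le w^*$. By Lemma~\ref{lem:br}, almost every offer of primary $i$, with discount $b$, is sold with probability $w_{i,a}(b)$. Ties are broken uniformly, so a tie that could cost this offer its sale has probability zero. Thus
\[
u_a=(1-b)\Pr(\text{fewer than $m$ competitors of $i$ offer a discount of at least } b).
\]
Let $b_0$ be the smallest point in the supports of the discounts at $a$. If some primary has an atom at $b_0$, apply this formula to that primary with $b=b_0$. Otherwise, apply it to a primary whose support contains $b_0$, and let $b\downarrow b_0$. In either case, $u_a$ is at most the probability that fewer than $m$ competitors make any offer. This probability is at most $w^*$.

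\emph{Step 3: every available primary selects its favorite part.} Since all $u_a$ are positive, an available primary selects all its available nodes in one part. Let $P_r$ be the sum of $u_a$ over the ordinary nodes of part $r$. Call a part \emph{leading} if it maximizes $P_r$. A primary whose favorite part is leading selects that part, because the extra node adds a positive payoff. Any other available primary selects either its favorite part or a leading part.

Hence every primary selects each leading part with probability at least $q/d$, and each other part with probability at most $q/d$. By Step 2, leading parts have $P_r\le Kw^*$, and all other parts have $P_r\ge Kw^*$. So every part is leading, which proves the claim.

\emph{Step 4: the surplus.} Each node receives a $\Bin(l,q/d)$ number of offers. Therefore
\[
T=d(K+1)\,\E\min(\Bin(l,q/d),m)\le(K+1)\,l\,\rho_{l,m}.
\]
A planner can assign $m$ primaries to each part, and sell every available channel at the $K$ ordinary nodes of its part. Thus $R_{OPT}\ge Klq$, and
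\[
\frac{T}{R_{OPT}}\le\frac{K+1}{Kq}\,\rho_{l,m}.
\]
Taking $K$ large and $q$ close to $1$ completes the proof. \qed

\end{document}
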